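# Instance-wise Reductions between Satisficing and Optimizing under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisficing learner is given a threshold $S$ and only has to play decisions whose expected reward reaches it. We compare this task with optimization in stationary problems with arbitrary decision sets, arbitrary side observations and gaps at most one. We consider algorithms that see rewards relative to $S$, and guarantees that hold for all thresholds below the best mean.

For Gaussian rewards, satisficing regret of order $U\ln(1/\Delta_*)$ on an instance, where $\Delta_*$ is the excess gap, can be converted into standard regret $O(U\ln T)+\mathrm{poly}(U)$ on the same instance. The conversion is black-box and uses neither $U$ nor a threshold. A reduction in the opposite direction holds for sub-Gaussian rewards. Up to a universal constant, the two tasks therefore have the same attainable leading coefficients, simultaneously on all Gaussian instances.

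For rates of polynomial growth we prove an equivalence up to polylogarithmic factors, when insufficient decisions are charged their full suboptimality gap. It only needs an independent Gaussian component in the reward, so it covers episodic reinforcement learning with Gaussian reward noise. Under the usual charge, an additional quadratic term appears, and we show that it is unavoidable.

## 1. Introduction

In many sequential decision problems it is enough to reach a prescribed level of performance. Satisficing bandits model this by a known threshold $S$, and charge the learner only for decisions whose expected reward is below it. When the best mean exceeds $S$ by an *excess gap* $\Delta_*>0$, the total charge can be bounded independently of time. Part of the appeal of the model is the hope that satisficing stays tractable in large decision spaces where optimizing does not.

Rouyer et al. (2026) studied how this bound depends on the gaps of a $K$-armed bandit. Their algorithm, `uncertain-UCB`, replaces the round number in `UCB1` by a counter that eventually stops. Its guarantee, of order $\sum_{i:\Delta_i>\Delta_*}\ln(K/\Delta_*)/\Delta_i$, resembles that of `UCB1` at a horizon of about $K/\Delta_*^2$. They also observe that it retains the standard regret guarantee during a *transitional phase* of about $\Delta_*^{-2}$ rounds.

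This raises two questions. Can the clock of every optimizing algorithm be stopped in this way? And can the threshold be used for anything more than stopping a clock? Worst-case comparisons cannot answer them. In the regime of Rouyer et al., the regret is exponentially smaller than the worst-case order $1/\Delta_*$, and their lower bound shows that instances have to be traded against each other. An answer must compare algorithms on all instances at once, without an additive loss of $1/\Delta_*$ or $\sqrt T$.

We give such a comparison, for stationary problems with gaps at most one and for satisficing algorithms that see rewards relative to $S$.

- For Gaussian rewards, satisficing regret of order $U\ln^\beta(1/\Delta_*)$ at all thresholds yields a threshold-free algorithm with standard regret $O_\beta(U\ln^\beta T+\mathrm{poly}(U))$ on the same instance (Theorem 3.1).
- For arbitrary rates, and rewards with a Gaussian component, a second reduction loses polylogarithmic factors when insufficient decisions are charged their full gap (Theorem 3.2). Under the usual charge it also loses a quadratic term, which is necessary (Proposition 3.3).
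- For sub-Gaussian rewards, we give a wrapper that stops the clock of an arbitrary learner (Theorem 4.1). It recovers the bound above, and gives logarithmic dependence on the excess gap in episodic tabular MDPs.

Theorem 4.3 combines these results into two equivalences. The reductions of Section 3 are devices for proving lower bounds, and their constants are not optimized.

### 1.1. Related Literature

Time-independent regret with a known optimal mean was studied by Bubeck et al. (2013) and Garivier et al. (2019). For a known threshold, such bounds are due to Hüyük & Tekin (2021) and Michel et al. (2023). They have been extended to communicating MDPs (Hajiabolhassan & Ortner, 2026) and combinatorial bandits (Özyıldırım et al., 2026). They can fail without stationarity (Zhang et al., 2026).

The closest reduction is `SELECT` (Feng et al., 2025), which goes from optimizing to satisficing. It assumes a worst-case regret bound of order $t^\alpha$ with $\alpha\ge1/2$, up to logarithms, and gives bounds polynomial in $1/\Delta_*$. Our wrapper borrows its idea of testing decisions sampled from the learner's trajectory, but preserves instance-dependent bounds. We are not aware of an earlier instance-wise reduction from optimizing to satisficing's converse, that is, of a way to build an optimizer out of a satisficer.

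That direction starts from the observation behind Theorem 3.4 of Rouyer et al. (2026): for $\Delta_*^{-2}$ rounds, a barely sufficient decision looks like a barely insufficient one. We also use unbounded search (Bentley & Yao, 1976) and restarts at squared horizons (see Besson & Kaufmann, 2018). Our protocol is that of Foster et al. (2021), and both of our losses are lenient losses in the sense of Merlis & Mannor (2021). Proposition 3.3 is in the spirit of the limits to adaptation found by Lattimore (2015) and Locatelli & Carpentier (2018).

## 2. Problem Setting and Notation

In round $t$ the learner chooses $\pi_t$ from a set $\Pi$. It receives a reward $X_t$ and an observation $O_t$, drawn afresh from a law that depends only on $\pi_t$. An *instance* $\nu$ is the family of these laws. We write $\mu(\pi)$ for the expected reward, $\mu_*=\sup_\pi\mu(\pi)$, $\Delta_\pi=\mu_*-\mu(\pi)$ and $\Delta_*=\mu_*-S$. A decision is *sufficient* if $\mu(\pi)\ge S$, and *$\delta$-optimal* if $\Delta_\pi\le\delta$.

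We always assume $\Delta_\pi\le1$ and $\mathbb E e^{\lambda(X-\mu(\pi))}\le e^{\lambda^2}$ for all $\pi$ and $\lambda$. Hence, for either sign and any algorithm,

$$\mathbb P\Big[\max_{k\le n}\pm\sum_{t\le k}(X_t-\mu(\pi_t))\ge x\Big]\le e^{-x^2/(4n)}.\tag{1}$$

An instance has a *Gaussian component* if $X=Y+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $(Y,O)$. It is *Gaussian* if moreover $Y=\mu(\pi)$.

Structured bandits with unit Gaussian noise are Gaussian. Episodic MDPs with $H$ steps, mean rewards in $[0,1/H]$ and independent $\mathcal N(0,1/H)$ reward noise have a Gaussian component. There $\pi$ is a Markov policy, $X$ is the return, and $O$ consists of the trajectory and the centered rewards $r_h-X/H$.

**Definition 2.1.** An algorithm is *relative* if it uses $X_t$ and $S$ only through $X_t-S$. It is *blind* if it is not given $S$ and uses the rewards only through their differences. Neither kind is given a horizon.

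For example, `uncertain-UCB` is relative and `UCB1` is blind. If a class of instances and the desired guarantee are invariant under translating rewards and threshold together, relative algorithms lose no generality: run the algorithm for threshold $0$ on $X_t-S$. For other classes this is a restriction, since the value of $S$ may carry information about the instance.

The standard pseudo-regret is $R_T(A,\nu)=\mathbb E\sum_{t\le T}\Delta_{\pi_t}$. For an algorithm $B$ run forever with $S=\mu_*-\delta$, let

$$\mathcal R_B(\nu,\delta)=\mathbb E\sum_{t\ge1}(\Delta_{\pi_t}-\delta)^+,\qquad N_B(\nu,\delta)=\mathbb E\sum_{t\ge1}\mathbb I[\Delta_{\pi_t}>\delta].$$

The first quantity is the usual satisficing regret, and the second counts insufficient plays. The *full-gap regret* $\mathcal R_B+\delta N_B$ charges each insufficient decision its suboptimality gap. The bound of Rouyer et al. quoted in the introduction has this form. The guarantees of $B$ for excess gaps of at least $\delta$ are

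$$F_B(\nu,\delta)=1+\sup_{x\ge\delta}\mathcal R_B(\nu,x),\qquad G_B(\nu,\delta)=1+\sup_{x\ge\delta}\big(\mathcal R_B(\nu,x)+xN_B(\nu,x)\big).$$

**Definition 2.2.** For an algorithm $A$ without a threshold, let $\tau_\delta$ be the first round by which it has made $\delta^{-2}$ or more plays of $\delta$-optimal decisions. Its *settling regret* is

$$\Phi_A(\nu,\delta)=\mathbb E\sum_{t\le\tau_\delta}\Delta_{\pi_t}\mathbb I[\Delta_{\pi_t}>\delta].$$

Since $\tau_\delta\ge\delta^{-2}$, we have $R_T(A,\nu)\le\Phi_A(\nu,\delta)+T\delta$ whenever $\delta\le T^{-1/2}$.

We omit arguments that are clear from context. The letter $C$ denotes universal constants, and $C_\beta$ constants depending only on $\beta$. Their values may change between occurrences.

## 3. Lower Bounds

Our lower bounds are reductions: a satisficing algorithm that is too good would give an optimizing algorithm that is too good. We begin with the logarithmic regime.

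**Theorem 3.1.** *For every relative algorithm $B$ there is a blind algorithm $A$ with the following property. Let $\nu$ be Gaussian, and let $\beta>0$, $U\ge0$ and $V\ge1$. If*

$$\mathcal R_B(\nu,\delta)\le U\ln^\beta(e/\delta)+V\quad\text{for all }\delta\in(0,1],$$

*then for all $T\ge1$,*

$$R_T(A,\nu)\le C_\beta U\ln^\beta(eT)+CV\ln\ln(16T)+C_\beta(U+V)^{400}.$$

The algorithm $A$ does not depend on $\nu$, $\beta$, $U$ or $V$, so asymptotic lower bounds for standard regret transfer. For example, suppose that $B$ has a logarithmic guarantee on every Gaussian $K$-armed instance. Then $A$ is consistent, and $\liminf R_T/\ln T\ge\sum_{i:\Delta_i>0}2/\Delta_i$ by Lai & Robbins (1985). Hence $U\ge C^{-1}\sum_{i:\Delta_i>0}1/\Delta_i$ on every instance with gaps below one.

The hypothesis has to cover all thresholds. The bound of Hüyük & Tekin (2021) stays finite as $\Delta_*\to0$, but it diverges when $S$ is just above a suboptimal mean.

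For general rates, define

$$\Gamma_B(\nu,\delta)=F_B(\nu,\delta)+\sup_{x\ge\delta}\,x\min\{N_B(\nu,x),\,F_B(\nu,x)^2\}.$$

**Theorem 3.2.** *For every relative algorithm $B$ there is a blind algorithm $A$ such that, for every $\nu$ with a Gaussian component and every $\delta\in(0,1]$,*

$$\Phi_A(\nu,\delta)\le C\,\Gamma\ln^9(e\Gamma/\delta),\qquad\text{where }\Gamma=\Gamma_B(\nu,\delta/4)\le2G_B(\nu,\delta/4).$$

The theorem also applies when only the usual satisficing regret is controlled. If $F_B(\nu,x)\le\kappa/x$ on $(0,1]$, then $\Gamma_B\le(1+\kappa)F_B$. The quadratic term responsible for the factor $\kappa$ cannot be removed.

**Proposition 3.3.** *There are Gaussian instances $\nu^\infty,\nu^1,\nu^2,\dots$ and a relative algorithm $B$ such that $F_B(\nu^\infty,\delta)\le2/\delta$ and $F_B(\nu^k,\delta)\le5k$ for all $\delta\in(0,1]$, and the following holds. If a blind algorithm has $\Phi_A(\nu^\infty,\delta)\le K/4$ for some $\delta\le1/4$ and some positive integer $K$, then $\Phi_A(\nu^k,1/4)\ge1/(4\delta^2)$ for some $k\le K$.*

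Thus an optimizer that matches $B$ on $\nu^\infty$ up to logarithms pays nearly $K^2$ on an instance where $B$ pays $O(K)$. Theorem 3.2 and Proposition 3.3 are proved in Appendices A and B.

Both reductions rely on the following change of measure. Suppose that copies of $B$ are run with thresholds $u_t$ determined by the past, and fix a target threshold $S$. With $x_t=S-u_t$, the feedback is

$$X_t-u_t=(Y_t-S)+(\xi_t+x_t).$$

Let $\mathbb Q$ be the law under which $\xi_t$ is conditionally $\mathcal N(-x_t,1)$ and all other conditional laws are unchanged. Under $\mathbb Q$ the copies are genuine runs of $B$ at threshold $S$. We say that they have been *moved* to $S$. Setting $x_t=0$ in the other rounds allows us to move only some copies.

**Lemma 3.4.** *Let $\tau$ be a bounded stopping time. Let $Z\in[0,M]$ be determined at time $\tau$ and vanish unless $\sum_{t\le\tau}x_t^2\le v$. Then for every $L>0$,*

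$$\mathbb EZ\le e^{\sqrt{2vL}+v/2}\,\mathbb E_{\mathbb Q}Z+Me^{-L}.$$

*Proof.* At time $\tau$ we have $d\mathbb P/d\mathbb Q=\exp(\sum x_t\xi_t+\sum x_t^2/2)$. By the exponential martingale inequality, the event $\{\sum x_t\xi_t>\sqrt{2vL},\ \sum x_t^2\le v\}$ has $\mathbb P$-probability at most $e^{-L}$. Outside it, the density is at most the stated factor wherever $Z>0$. $\square$

For Theorem 3.1, one would like to run $B$ with an estimate of $\mu_*$ as its threshold. However, the squared estimation errors sum to order $\ln T$, so Lemma 3.4 loses a power of $T$. Restarting $B$ at every doubling of time loses at least a factor $\ln T$ in this analysis. We instead simulate the threshold exactly, and let independent copies supply each other's thresholds.

*Proof of Theorem 3.1.* To advance a copy of $B$ by one step *against* a reference decision $\rho$, play its choice $\pi$ twice and play $\rho$ twice. Return the difference of the two average rewards, together with the first observation of $\pi$. The difference is $\mathcal N(\mu(\pi)-\mu(\rho),1)$ and is independent of the observation. The copy therefore receives exactly the feedback for threshold $\mu(\rho)$. We make no other use of these four rewards.

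After a block of steps, a copy *nominates* a uniformly random one of its choices in that block.

**The algorithm.** Fix $k=50$, $\theta=10^{-4}$ and $m=10^{12}$. Epochs have scales $n=2,4,16,\dots$, each the square of the last. Put $L=13\ln n$ and $\varepsilon=\theta\sqrt{L/n}$. An epoch starts from the decision $\rho$ returned by the previous epoch, which is arbitrary for the first one.

1. *Climb.* Advance $k$ fresh copies by $n$ steps against $\rho$. Play $\rho$ and each nominee $mn$ times. If a nominee's average exceeds that of $\rho$ by more than $\varepsilon/2$, replace $\rho$ by it and repeat. Stop otherwise, or after $n$ iterations.
2. *Cruise.* Start $k$ fresh copies, all with reference $\rho$. For $h=n,2n,4n,\dots,n^5$, advance each copy by $h$ further steps against its reference, and play each nominee $mh$ times. The next reference of copy $i$ is the empirically best nominee of the *other* copies. Return the empirically best nominee of the last block.

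This algorithm is blind, and an epoch lasts between $n^5$ and $Cn^5$ rounds.

Put $\delta=n^{-6}$ and $F=F_B(\nu,\delta)$. Call the epoch *valid* if $F\le n^{1/20}$ and $n$ exceeds a sufficiently large universal constant. We prove two claims for valid epochs.

- **(a)** From any starting decision, the output has gap at most $n^{-2}$ with probability at least $1-n^{-11}$.
- **(b)** From a starting decision of gap at most $1/n$, the expected regret of the epoch is at most $CF$.

We use Lemma 3.4 with two values of $v$. For $v=1/L$ its factor is at most $e^2$. For $v_0=10k\theta^2L$ its factor is at most $n^{1/20}$.

**The climb.** In a given iteration, all averages are within $\varepsilon/8$ of their means, except with probability $2(k+1)e^{-L}$. In that case a replacement improves $\mu(\rho)$ by at least $\varepsilon/4$, and any nominee with mean at least $\mu(\rho)+\varepsilon$ causes a replacement. As long as the averages are this accurate, the limit of $n$ iterations is not reached.

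Suppose that $\Delta_\rho\ge3\varepsilon$, and move all copies to the threshold $\mu(\rho)+2\varepsilon$. The squared shifts sum to $4kn\varepsilon^2\le v_0$, and the new excess gap is at least $\varepsilon\ge\delta$. Under $\mathbb Q$, the nominees are independent, and each has mean below $\mu(\rho)+\varepsilon$ with probability at most $F/(n\varepsilon)\le n^{-1/4}$. Under $\mathbb P$, this happens to all of them with probability at most $n^{1/20-k/4}+e^{-L}$.

A union bound over the iterations shows that the climb ends with $\Delta_\rho<3\varepsilon$, except with probability $O(n^{-11.4})$.

**Stability of the cruise.** Condition on a reference with $\Delta_\rho<3\varepsilon$. Call a nominee from a block of length $h$ *poor* if its gap exceeds $h^{-2/3}$. Call a copy poor once it has produced such a nominee. By Markov's inequality, a genuine run at threshold $\mu_*-\delta$ becomes poor with probability at most

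$$\sum_h\frac{F}{h(h^{-2/3}-\delta)}\le10Fn^{-1/3}\le n^{-1/4}.\tag{2}$$

Let $e_{i,h}$ be the error in the average of the nominee of copy $i$ after the block of length $h$. The sum $\chi=\sum_{i,h}mh\,e_{i,h}^2$ is chi-squared with at most $kL$ degrees of freedom. Thus $\mathbb Ee^{\chi/4}\le2^{kL/2}$ and $\mathbb P[\chi>3kL]\le e^{-L}$.

As long as at least two copies are not poor, every new reference has gap at most $h^{-2/3}+2\max_i|e_{i,h}|$. Suppose also that the part of $\chi$ accumulated so far is at most $3kL$. Then the squared shifts needed to move one copy to $\mu_*-\delta$ sum to at most

$$9n\varepsilon^2+\sum_h2h\Big(2h^{-4/3}+8\max_ie_{i,h}^2\Big)\le9\theta^2L+20n^{-1/3}+\frac{48kL}{m}\le10\theta^2L.\tag{3}$$

Hence all copies can be moved with total at most $v_0$. Under the resulting law $\mathbb Q$ they are independent genuine runs.

Apply Lemma 3.4, stopping at the first nomination after which at least $k-1$ copies are poor. By (2) and (3), the event

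$$\mathcal H=\{\text{at least two copies never become poor, and }\chi\le3kL\}$$

satisfies

$$\mathbb P[\mathcal H^c]\le n^{1/20}\,k\,n^{-(k-1)/4}+2e^{-L}=O(n^{-12}).$$

On $\mathcal H$, the output has gap at most $n^{-10/3}+2\sqrt{3kL/(mn^5)}\le n^{-2}$. This proves (a).

**Cost of the epoch.** Now let the starting gap be at most $1/n$. In the first iteration of the climb, one copy can be moved to $\mu_*-\delta$ with squared shifts summing to at most $1/n\le1/L$. The expected total gap of its choices is therefore at most $CF$. Its nominee costs $m$ times as much in expectation, and the plays of $\rho$ cost $O(1)$. No replacement occurs except with probability $O(e^{-L})$, and that event contributes $O(1)$.

Consider the cruise from the unchanged reference. Let $Z_i\le2n^5$ be the total gap of the choices of copy $i$. For a genuine run its mean is at most $F+2n^5\delta\le2F$. Let $\mathcal D_i$ be the event that no *other* copy becomes poor.

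On $\mathcal D_i$, the squared shifts of copy $i$ sum to at most $1/n+\sum_h2h^{-1/3}\le1/L$. Moving this copy alone gives

$$\mathbb E\big[Z_i\mathbb I[\mathcal D_i]\big]\le2e^2F+1.$$

On $\mathcal D_i^c\cap\mathcal H$ we move all copies, which makes $Z_i$ independent of $\mathcal D_i$. By (2),

$$\mathbb E\big[Z_i\mathbb I[\mathcal D_i^c\cap\mathcal H]\big]\le n^{1/20}\cdot2F\cdot kn^{-1/4}+1\le CF.$$

The event $\mathcal H^c$ contributes $O(1)$, so $\mathbb EZ_i\le CF$.

Given a block of length $h$, the expected gap of a nominee is $1/h$ times the total gap of its copy in that block. The nominee is played $mh$ times for comparison, and at most $4kh$ times as a reference. The cruise therefore costs at most $2k+(2+m+4k)\sum_i\mathbb EZ_i\le CF$. This proves (b).

**Summation.** By hypothesis, all epochs with $n\ge C_\beta(U+V)^{40}$ are valid. The first of these has $n\le C_\beta(U+V)^{80}$, so it ends within $C_\beta(U+V)^{400}$ rounds.

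By (a), each later epoch starts with gap at most $1/n$, except with probability $n^{-11/2}$. By (b), it costs at most $CF_B(\nu,n^{-6})+Cn^{-1/2}$. If it starts by round $T$, then $n\le T$. Summing over $n=2^{2^j}\le T$ gives a geometric series for the $U$ term, and $O(\ln\ln(16T))$ terms of order $V$. $\square$

## 4. An Algorithm for General Satisficing Problems

We now go from optimizing to satisficing. No Gaussian assumption is needed for this direction. The learner $A$ may be any algorithm that is given neither $S$ nor a horizon.

---

**Algorithm 1** `replay`$_\eta(A)$

**Input:** learner $A$, threshold $S$, overhead $\eta\in(0,1]$.

**Repeat:**

1. Play the decision $\pi$ chosen by $A$, and give the feedback to $A$.
2. Start at most one test. Test $j\ge0$ is chosen with probability $w_j=\dfrac{\eta\,4^{-j}}{18(j+1)(j+2)}$.
3. In test $j$, put $\varepsilon=2^{-j}$ and replay $\pi$ until the sum of $X-S-2\varepsilon$ over the test falls below $-1/\varepsilon$. Withhold this feedback from $A$.

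---

The clock of $A$ stops when a test runs forever. If $A$ is blind, then `replay`$_\eta(A)$ is relative. For $\delta\in(0,1]$, write $\tilde\delta=\sqrt\eta\,\delta/(500\ln(e/\delta))$.

**Theorem 4.1.** *Let $B=$ `replay`$_\eta(A)$. On every instance the following hold.*

*(a) If a loss $\ell:\Pi\to[0,\infty)$ vanishes on all decisions with mean above $S+T^{-1/2}$, then*

$$\mathbb E_B\sum_{t\le T}\ell(\pi_t)\le(1+\eta)\,\mathbb E_A\sum_{t\le T}\ell(\pi_t).$$

*(b) For every $\delta\in(0,1]$,*

$$G_B(\nu,\delta)\le1+(1+\eta)\int_0^\infty e^{-x}\,\Phi_A\Big(\nu,\frac{\tilde\delta}{\sqrt{1+x}}\Big)\,dx.$$

Part (a) applies to the satisficing regret at every horizon. It also applies to the standard regret in the non-realizable and transitional regimes, where $\Delta_*\le T^{-1/2}$.

*Proof Sketch.* On an insufficient decision, test $j$ has expected length at most $18\cdot4^j$. The tests therefore add at most $\eta$ plays per step of $A$. Each $\delta/2$-optimal choice stops the clock with probability at least $\tilde\delta^2$. The details, and the remaining proofs of this section, are in Appendix C. $\square$

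A learner with small expected regret may still get stuck on rare events. Independent copies take care of this. Let $A^{(m)}$ run $m$ copies of $A$ in turn.

**Corollary 4.2.** *Let $\alpha\in[0,1)$, $m=1+\lceil2/(1-\alpha)\rceil$ and $B=$ `replay`$_1(A^{(m)})$. Let the excess gap be $\delta\in(0,1]$, and let $\ell\ge0$ vanish on sufficient decisions. Suppose that a number $r$ and an integer $n\ge2\tilde\delta^{-2}$ satisfy, for all $t\ge n$,*

$$R_t(A,\nu)\le\frac{n\delta}{8}\Big(\frac tn\Big)^\alpha,\qquad\mathbb E_A\sum_{u\le t}\ell(\pi_u)\le\frac{rt}{n}.$$

*Then $\mathbb E_B\sum_{t\ge1}\ell(\pi_t)\le10mr$.*

*In particular, suppose that $R_t(A,\nu)\le U\ln^\beta(et)+V$ for all $t$, with $\beta>0$, $U\ge0$ and $V\ge1$. Then $m=5$ gives*

$$G_B(\nu,\delta)\le C_\beta\Big(U\ln^\beta\frac{e(U+V)}{\delta}+V\Big).\tag{4}$$

**Finitely many arms.** With confidence widths matched to (1), `UCB1` plays arm $i$ an expected $O(\ln(et)/\Delta_i^2)$ times (Auer et al., 2002). Hence $R_t=O(\sqrt{Kt\ln(et)})$. Taking $\alpha=3/4$ and $n$ polynomial in $K/\Delta_*$ recovers the bound $O(\sum_{i:\Delta_i>\Delta_*}\ln(K/\Delta_*)/\Delta_i)$ of Rouyer et al. (2026).

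**Episodic MDPs.** Consider a tabular MDP with $M$ state-action pairs, $H$ steps, a fixed initial state and deterministic rewards in $[0,1]$. Let $\gamma$ be its smallest positive action gap. Yang et al. (2021) show that optimistic Q-learning, tuned for $t$ episodes, has expected regret $O(H^6M\gamma^{-1}\ln(MHt))$.

Divide returns by $H$ and restart at squared horizons. This gives $R_t\le U\ln(et)$ for all $t$, with $U=CH^5M\gamma^{-1}\ln(eMH)$. By (4), the satisficing regret is $O(U\ln(eU/\Delta_*))$. It does not depend on how close insufficient policies are to $S$.

We can now state the equivalences. Define the leading coefficients

$$\mathrm{sat}_\beta(B,\nu)=\limsup_{\delta\to0}\frac{F_B(\nu,\delta)}{\ln^\beta(1/\delta)},\qquad\mathrm{opt}_\beta(A,\nu)=\limsup_{T\to\infty}\frac{R_T(A,\nu)}{\ln^\beta T}.$$

Call a function $\Psi(\nu,\delta)\ge1$ *regular* if it is nonincreasing in $\delta\in(0,1]$ and $\Psi(\nu,\delta/2)\le D\Psi(\nu,\delta)$ for a fixed $D$. Write $f\lesssim\Psi$ if $f\le c\,\Psi\ln^c(e\Psi/\delta)$ for a constant $c$ independent of $\nu$ and $\delta$.

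**Theorem 4.3 (Equivalence).**

*(i) For every relative $B$ there is a blind $A$ with $\mathrm{opt}_\beta(A,\nu)\le C_\beta\,\mathrm{sat}_\beta(B,\nu)$. For every blind $A$ there is a relative $B$ with $\mathrm{sat}_\beta(B,\nu)\le C_\beta\,\mathrm{opt}_\beta(A,\nu)$. Both statements hold simultaneously for all $\beta>0$ and all Gaussian instances.*

*(ii) Consider any class of instances with a Gaussian component, and any regular $\Psi$ on it. Some relative algorithm has $G_B\lesssim\Psi$ if and only if some blind algorithm has $\Phi_A\lesssim\Psi$.*

*Every satisficing algorithm constructed here is `replay` applied to a blind algorithm.*

## 5. Conclusion

Under the assumptions of Theorem 4.3, stopping the clock of an optimizer is a complete design principle for satisficing. It loses a constant factor in the logarithmic regime, and polylogarithmic factors for regular full-gap guarantees. In these settings, the threshold removes the dependence on time, but beyond those factors it does not reduce the dependence on the size of the decision space. Proposition 3.3 identifies a real additional advantage, which appears when barely insufficient decisions are almost free.

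It remains open whether the constant-factor reduction of Theorem 3.1 extends to MDPs with random transitions. Our results also do not cover environments without resets.

## A. Proof of Theorem 3.2

The algorithm searches for the highest threshold that $B$ can reach. Above $\mu_*$, the algorithm $B$ has no guarantee, so we need two protections. When $\Gamma$ is small, the search stays close enough to $\mu_*$ for Lemma 3.4 to apply. When $\Gamma$ is large, a budget on the observed shortfall limits the loss.

### A.1. The Reduction

Run independent epochs of lengths $T=2,4,8,\dots$, and put $L=\lceil4\ln T\rceil+5$. An epoch first plays an arbitrary decision $4L$ times, and sets the *level* $s$ to the average reward minus $2$. It then runs stages $n=1,2,4,\dots$ until its time is up. In stage $n$, put $\varepsilon=(nL)^{-1/2}$. We use three routines.

- A **trial** with threshold $u$ and budget $b$ runs a fresh copy of $B$ for $n$ rounds, and aborts as soon as $\sum(u-X_t)>b$. If it is not aborted, it selects one of its $n$ decisions uniformly and plays it $16nL^2=16L/\varepsilon^2$ times. It succeeds if the resulting average is at least $u-\varepsilon$.
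- A **probe** consists of $16L$ independent trials with the same $u$ and $b$. It succeeds if some trial does. A failed probe is *costly* if at least half of its trials were aborted.
- A **search** probes $s+\varepsilon,s+2\varepsilon,s+4\varepsilon,\dots$ until the first failure. It then bisects between this failure and the last success, or $s$ if there was none, until the endpoints are $\varepsilon$ apart. The lower endpoint becomes the new level. The failed probe at the upper endpoint is *terminal*.

Stage $n$ starts with $b=128\sqrt{nL}$ and performs searches. After a costly terminal probe, it doubles $b$ and searches again. After any other terminal probe, it lowers $s$ by $4\varepsilon$ and ends. This algorithm is blind.

### A.2. Reliable Probes

Consider $n$ rounds of $B$ at threshold $u$, without aborting. Let $q(u)$ be the probability that a uniformly selected decision has mean below $u-\varepsilon/2$. Call a probe *reliable* if:

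- **(R1)** every successful trial selected a decision with mean at least $u-2\varepsilon$;
- **(R2)** if it fails and is not costly, then $q(u)\ge1/4$;
- **(R3)** if it fails and is costly, then the abort probability of a trial is at least $1/4$.

Given the past, (R1) fails with probability at most $16Le^{-4L}$, by (1). If $q(u)<1/4$, a trial is unsuccessful without being aborted with probability at most $1/4+e^{-L}$. Hoeffding's inequality then bounds the failure probability of (R2) by $e^{-L}$, and the same bound holds for (R3).

We count the initial estimate as a probe, which is reliable if its error is at most $1$. A probe interrupted by the end of the epoch is completed for the purpose of the analysis. At most $T$ probes are started, so

$$\mathbb P[\text{some probe of the epoch is unreliable}]\le3Te^{-L}\le3T^{-3}.\tag{5}$$

Fix $\nu$ and $\delta$. Put $a=\delta/4$ and $F=F_B(\nu,a)$, and assume that $\Gamma=\Gamma_B(\nu,a)$ is finite. A stage is *coarse* if $\varepsilon>a$, and *fine* otherwise.

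A probe *settles* if it is reliable, belongs to a fine stage, and succeeds with $u\ge\mu_*-2a$. By (R1), it then plays a $\delta$-optimal decision at least $\delta^{-2}$ times. Hence $\tau_\delta$ has occurred by its end.

Call a probe *counted* if it starts within the epoch and all earlier probes of the epoch were reliable and did not settle. The next subsection concerns this part of the epoch.

### A.3. Levels and Budgets

Let $g$ be the value of $\mu_*-s$ at the start of the current stage. Initially $1\le g\le4$.

By (R1), $s\le\mu_*+2\varepsilon$ throughout a stage, and so $s\le\mu_*-2\varepsilon$ after the level is lowered. In particular $g\ge0$. The total lowering over all stages is at most $5$, so $g\le9$. A search doubles its step only after a success. Therefore every probed threshold satisfies

$$\mu_*-g\le u\le\mu_*+g+4\varepsilon.\tag{6}$$

Every stage that is started has $n\le T$. Thus there are $O(L)$ stages, and each search has $O(L)$ probes.

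The first fine stage starts with $s<\mu_*-2a$, because it is either the first stage or follows a coarse one. This inequality persists until a probe settles. Consequently, terminal thresholds satisfy

$$u\le\mu_*+3\varepsilon\ \text{ in all stages},\qquad u<\mu_*-a\ \text{ in fine stages}.\tag{7}$$

Lemma 3.4 with $v=400/L$ shows that $n$ rounds of $B$ at threshold $u$ satisfy

$$\mathbb E\sum_{t\le n}(\Delta_{\pi_t}-a)^+\le CF\qquad\text{whenever }|u-(\mu_*-a)|\le20\varepsilon.\tag{8}$$

**Lemma A.1.** *In stage $n$, we have $g\le9\varepsilon+128L\Gamma/n$. Every completed fine stage has $n\le64L\Gamma/a$.*

*Proof.* The first bound is clear for $n=1$. Consider the last terminal probe of a completed stage with parameters $n'$ and $\varepsilon'$, and let $x=\mu_*-u$. The next stage has $n=2n'$, $\varepsilon=\varepsilon'/\sqrt2$ and $g=x+5\varepsilon'$.

If $x<a$, the completed stage was coarse by (7). Then $g\le6\varepsilon'\le9\varepsilon$.

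If $x\ge a$, then (R2) gives $N_B(\nu,x)\ge n'/4$ and $\mathcal R_B(\nu,x)\ge n'\varepsilon'/8$. The latter implies $F_B(\nu,x)^2\ge n'/(64L)$. Thus $\Gamma\ge xn'/(64L)$, which gives both claims. $\square$

**Lemma A.2.** *Each stage has $O(L)$ searches, and its budgets are at most $\max\{128\sqrt{nL},\,CF\}$.*

*Proof.* Consider a costly terminal probe, and let $D=\mathbb E\sum_{t\le n}(u-\mu(\pi_t))^+$ for a run without aborting. By (R3), Markov's inequality and (1),

$$\frac14\le\frac{2D}{b}+e^{-b^2/(16n)}.$$

Hence $b\le16D$. By (7), $D\le3n$, which bounds the number of doublings by $O(L)$.

If $u\le\mu_*-a$, then $D\le F$. Otherwise the stage is coarse and $0<u-(\mu_*-a)\le4\varepsilon$, so (8) gives $D\le4n\varepsilon+CF$. Since $64n\varepsilon\le b/2$, both cases give $b\le CF$. The budget is doubled only after such a probe. $\square$

### A.4. The Regret

We bound the loss $\Delta_\pi\mathbb I[\Delta_\pi>\delta]$, which is at most $2(\Delta_\pi-a)^+$. Condition on the past at the start of a counted probe, and consider the run of $B$ in one of its trials.

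*Case 1: $128L\Gamma\le n\varepsilon$.* Lemma A.1 gives $g\le10\varepsilon$. Also $a\le5\varepsilon$, since $a<\varepsilon$ in a coarse stage and $2a<g$ in a fine one. By (6), $|u-(\mu_*-a)|\le19\varepsilon$. The expected loss is at most $CF$, by (8).

*Case 2: $n\varepsilon<128L\Gamma$.* Since $\sqrt{nL}=Ln\varepsilon$, the two lemmas give $ng+b\le CL^2\Gamma$. Write

$$\Delta_{\pi_t}=(\mu_*-u)+(u-X_t)+(X_t-\mu(\pi_t)),$$

and sum over all rounds of the run except the last. The first terms sum to at most $ng$ by (6). The second terms sum to at most $b$, because the run had not been aborted. By (1), the maximal partial sum of the third terms has expectation at most $2\sqrt n\le b$. The last round costs at most $1$. The expected loss is therefore at most $CL^2\Gamma$.

Playing the selected decision multiplies the expected loss by at most $1+16L^2$. A counted probe thus costs at most $CL^5\Gamma$, and there are $O(L^3)$ counted probes. Any other probe contributes to the settling regret only after an unreliable one. By (5), the epoch contributes at most $CL^8\Gamma$.

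It remains to limit the number of epochs. Coarse stages have $n<a^{-2}$. Together with Lemma A.1, this shows that counted probes lie in stages with $n\le128L\Gamma/a^2$. Stage $n$ has $O(L^2)$ counted probes, each of length $O(nL^3)$. So all counted probes together take at most $CL^6\Gamma/\delta^2$ rounds.

This is less than $T$ once $T\ge T_1=(C\Gamma/\delta^2)^2$. In such an epoch, either some probe is unreliable or a settling probe is completed. Applying (5) to the preceding epoch, an epoch of length $T\ge2T_1$ contributes at most $3T(T/2)^{-3}$. These contributions sum to $O(1)$.

The $O(\ln T_1)$ earlier epochs each contribute at most $C\Gamma\ln^8T_1$. This proves the theorem. $\square$

## B. Proof of Proposition 3.3

Let $\Pi=\{0,1,2,\dots\}$. In $\nu^\infty$, decision $0$ has mean $1/2$, all others have mean $0$, and $O=0$. The instance $\nu^k$ differs only in that decision $k$ has mean $1$ and returns $O=1$.

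The algorithm $B$ plays decision $0$ and tracks the sum of $S-X$ over these plays. For each $i\ge1$, when this sum first exceeds $i$, it tries decision $i$ once. If it observes $O=1$, it keeps that decision forever.

On $\nu^\infty$ with excess gap $\delta$, the sum ever exceeds $y$ with probability at most $e^{-2\delta y}$. The expected number of tries is thus at most $1/(2\delta)$, and $F_B(\nu^\infty,\delta)\le2/\delta$.

On $\nu^k$, the tries cost at most $k$. If decision $0$ is insufficient, Wald's identity shows that its total cost equals the expected value of the sum when it first exceeds $k$. The increments $W$ are $\mathcal N(x,1)$ with $0<x<1/2$. The Gaussian law has decreasing mean residual life, so the expected overshoot is at most $\mathbb E[W\mid W>0]\le2$. Hence $F_B(\nu^k,\delta)\le2k+3\le5k$.

Now suppose that $\Phi_A(\nu^\infty,\delta)\le K/4$, and put $n=\lceil\delta^{-2}\rceil\le\tau_\delta$. On $\nu^\infty$, the first $n$ rounds contain at most $K/2$ plays of nonzero decisions in expectation. So some $k\le K$ is not played in these rounds with probability at least $1/2$. This probability is the same under $\nu^k$. On that event, all $n$ rounds have gap at least $1/2$ in $\nu^k$ and precede $\tau_{1/4}$. Thus $\Phi_A(\nu^k,1/4)\ge n/4$. $\square$

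## C. Analysis of the `replay` Algorithm

**Lemma C.1.** *Let $\varepsilon=2^{-j}$. If $\mu(\pi)\le S+\varepsilon$, test $j$ has expected length at most $18\cdot4^j$. If $\mu(\pi)\ge S+3\varepsilon$, it runs forever with probability at least $1/2$.*

*Proof.* In the first case, lasting beyond $k\ge2/\varepsilon^2$ plays requires $\sum_{i\le k}(X_i-\mu(\pi))\ge k\varepsilon/2$. By (1), this has probability at most $e^{-k\varepsilon^2/16}$. The expected length is therefore at most $2/\varepsilon^2+16/\varepsilon^2$.

In the second case, stopping requires the supermartingale $\exp\big(\varepsilon\sum_{i\le k}(\mu(\pi)-X_i)-k\varepsilon^2\big)$ to exceed $e$. By Ville's inequality, this has probability at most $1/e$. $\square$

*Proof of Theorem 4.1.* Generate the infinite trajectory of $A$ first. Then attach tests to its steps, independently given this trajectory. The algorithm $B$ follows this sequence until a test runs forever.

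(a) Let $\mu(\pi)\le S+T^{-1/2}$. Either $2^{-j}\ge T^{-1/2}$ and Lemma C.1 applies, or $T<4^j$. In both cases, test $j$ truncated to $T$ plays has expected length at most $18\cdot4^j$. Since $\sum_j18\cdot4^jw_j=\eta$, a step of $A$ and its truncated test have conditional expected loss at most $(1+\eta)\ell(\pi)$. At most $T$ steps of $A$ occur in $T$ rounds.

(b) Let $\Delta_*\ge\delta$ and $j=\lceil\log_2(6/\delta)\rceil$. A $\delta/2$-optimal decision has mean at least $S+3\cdot2^{-j}$. It is therefore followed by an infinite test with probability at least $w_j/2\ge\tilde\delta^2$.

Let $Z_t$ count the $\delta/2$-optimal decisions among the first $t$ steps of $A$. Given the trajectory, step $t$ is reached with probability at most $e^{-\tilde\delta^2Z_{t-1}}$. For every $\ell\ge0$ that vanishes on sufficient decisions, we obtain

$$\mathbb E_B\sum_{t\ge1}\ell(\pi_t)\le(1+\eta)\,\mathbb E_A\sum_{t\ge1}\ell(\pi_t)\,e^{-\tilde\delta^2Z_{t-1}}.\tag{9}$$

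Take $\ell(\pi)=\Delta_\pi\mathbb I[\Delta_\pi>\Delta_*]$, and write

$$e^{-\tilde\delta^2Z_{t-1}}=\int_0^\infty e^{-x}\,\mathbb I[\tilde\delta^2Z_{t-1}<x]\,dx.$$

Put $\delta_x=\tilde\delta/\sqrt{1+x}\le\delta/2$. If $\tilde\delta^2Z_{t-1}<x$, then $Z_{t-1}<\delta_x^{-2}$, and so $t\le\tau_{\delta_x}$. Also $\ell(\pi)\le\Delta_\pi\mathbb I[\Delta_\pi>\delta_x]$. Substituting in (9) and taking the supremum over $\Delta_*\ge\delta$ proves (b). $\square$

*Proof of Corollary 4.2.* Let $Z_t^i$ count the $\delta/2$-optimal decisions among the first $t$ steps of copy $i$. For $t\ge n$, Markov's inequality gives

$$\mathbb P[Z_t^i<t/2]\le\frac{4R_t(A,\nu)}{t\delta}\le\frac12\Big(\frac nt\Big)^{1-\alpha}.$$

Since $n\ge2\tilde\delta^{-2}$, it follows that

$$\mathbb Ee^{-\tilde\delta^2Z_t^i}\le e^{-t/n}+\frac12\Big(\frac nt\Big)^{1-\alpha}\le\Big(\frac nt\Big)^{1-\alpha}.$$

Consider the steps of one copy with numbers in $(2^jn,2^{j+1}n]$. Before any of them, every other copy has made at least $2^jn$ steps. The copies are independent and $(1-\alpha)(m-1)\ge2$. So these steps contribute at most $4^{-j}\cdot2^{j+1}r$ to the expectation on the right of (9). The total loss is at most

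$$2m\Big(r+\sum_{j\ge0}2^{1-j}r\Big)=10mr.$$

For (4), take $\alpha=1/2$ and the full-gap loss. For $t\ge n$ we have $\ln^\beta(et)\le C_\beta\sqrt{t/n}\,\ln^\beta(en)$. Thus $R_t\le r\sqrt{t/n}$ with $r=C_\beta U\ln^\beta(en)+V$. Choose $n=\lceil(C'_\beta(U+V)/\delta)^3\rceil$, with $C'_\beta$ large enough that $r\le n\delta/8$ and $n\ge2\tilde\delta^{-2}$. The full-gap regret is then bounded by the right side of (4). That expression is nonincreasing in $\delta$, so it also bounds $G_B$. $\square$

*Proof of Theorem 4.3.* (i) If $U>\mathrm{sat}_\beta(B,\nu)$, then monotonicity of $F_B$ gives $F_B(\nu,\delta)\le U\ln^\beta(e/\delta)+V$ on $(0,1]$ for some $V\ge1$. Apply Theorem 3.1, divide by $\ln^\beta T$, and let $T\to\infty$. Then let $U$ decrease to $\mathrm{sat}_\beta(B,\nu)$. The other direction follows in the same way from (4), with $B=$ `replay`$_1(A^{(5)})$.

(ii) If $G_B\lesssim\Psi$, apply Theorem 3.2 and use $\Psi(\nu,\delta/4)\le D^2\Psi(\nu,\delta)$.

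Conversely, let $\Phi_A\lesssim\Psi$. Regularity gives $\Psi(\nu,\delta/y)\le Dy^{\log_2D}\,\Psi(\nu,\delta)$ for $y\ge1$. Apply this in Theorem 4.1(b), with $\eta=1$ and $y=500\ln(e/\delta)\sqrt{1+x}$. Every power of $1+x$ is integrable against $e^{-x}$, so $G_B\lesssim\Psi$. $\square$
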